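\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}


\begin{document}

\title{Size and Depth of Acyclic Decision Graphs Derived from
Decision Rule Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A decision tree derived from a system of decision rules can be shallow and
still have exponentially many nodes. Durdymyradov and Moshkov proposed
representing such trees by acyclic decision graphs, and left open the
simultaneous minimization of the number of nodes and the depth of these
graphs. We prove that the two minima cannot be attained together, even up to
polynomials. For every $\varepsilon>0$, there are rule systems of polynomial
size with $n$ binary attributes and minimum tree depth $h\le n^{\varepsilon}$
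for which every graph has depth at least $n^{1-\varepsilon}$ or more than
$2^{h^{1-\varepsilon}}$ nodes. This holds even if the graph only decides
whether some rule is realizable. We also prove that repeated queries are the
only obstacle. For any rule system, a randomized polynomial time algorithm
constructs a graph whose unfolding, with repeated queries removed, is a
decision tree of depth polynomial in the minimum depth and in the logarithm
of the size of the system.
\end{abstract}

\section{Introduction\label{S1}}

A system of decision rules says under which conditions each decision is made.
A decision tree says, in addition, in which order the attributes should be
examined. Rules can be read off the paths of a tree \cite{Quinlan93}. Going
from rules to a tree is harder, and the resulting tree may be too large to
store. This paper asks whether a good tree can always be stored compactly as
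an acyclic decision graph, also known as a branching program.

Three lines of research bear on this question:

\begin{itemize}
\item Comparison of deterministic and nondeterministic decision trees
\cite{BlumI87,BuhrmanW02}. These results bound the depth of a tree in terms
of the length of rules, but do not provide a representation of polynomial
size.

\item Lower bounds for restricted branching programs \cite{Wegener00}. Some
small disjunctive normal forms (DNFs) require exponentially large read-once
programs \cite{BolligW98}. Such bounds do not apply to programs that may
repeat queries freely.

\item Tradeoffs between queries and memory. The method of Borodin and Cook
\cite{BorodinC82} handles problems with long outputs, such as finding many
collisions \cite{ChakrabartiC17,Dinur20}. Pebbling gives superpolynomial
tradeoffs \cite{LengauerT82} and can be transferred to oracle computations
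\cite{DworkNW05}. There, however, an answer is certified by a labeling of the
whole pebbled graph, so the corresponding rule system is larger than the
lower bound obtained. Hao, Huang, and Liu \cite{HaoHL26} studied a nested
collision problem over random oracles that has short certificates (see also
\cite{Dinur20}). In the classical case, small memory raises its query
complexity from $O(N)$ to at least about $N^{5/4}$. They suggested deeper
nesting as a way to obtain larger gaps.
\end{itemize}

We work in the setting of Durdymyradov and Moshkov
\cite{Kerven23,Kerven23a,Kerven24}. We are given a finite set $S$ of rules
\begin{equation*}
(a_{i_{1}}=\delta_{1})\wedge \cdots \wedge (a_{i_{m}}=\delta_{m})
\rightarrow \sigma
\end{equation*}
and have to find, by querying attributes, all rules whose left-hand sides are
true for an unknown tuple of attribute values. Let $n$ be the number of
attributes, $k$ the maximum number of values of an attribute, $d$ the maximum
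length of a rule, $L$ the size of $S$, and $h$ the minimum depth of a
decision tree for this problem.

It was shown in \cite{Kerven23} that $h$ can be much smaller than $n$, which
is the reason for using trees. It was shown in \cite{Kerven23a} that trees
may need superpolynomially many nodes, and acyclic decision graphs were
proposed as a remedy. The resulting bi-criteria problem, to minimize both the
number of nodes and the depth of a graph, was left open; see the introduction
of \cite{Kerven24}. Instead, \cite{Kerven23a,Kerven24} give algorithms that
generate one path of a tree for a given tuple. The greedy algorithm of
\cite{Kerven24} guarantees depth at most $h^{3}\ln (k+1)+h$. Algorithms of
this kind are compared experimentally in \cite{Kerven25}.

Each criterion is easy to satisfy on its own: there is a graph with at most
$L+1$ nodes, and there is a graph of depth $h$. We determine whether a single
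graph can be within a polynomial of both values. The answer depends on
whether repeated queries are counted.

If every query is counted, the answer is negative (Theorem \ref{T1}). For
each $\varepsilon>0$, there are systems with $L=n^{O(1)}$ and
$n^{\varepsilon/5}\le h\le n^{\varepsilon}$ for which every graph has
\begin{equation*}
\text{depth at least } n^{1-\varepsilon}\qquad \text{or}\qquad
\text{more than } 2^{h^{1-\varepsilon}} \text{ nodes.}
\end{equation*}
Thus a graph either makes almost as many queries as there are attributes, or
has almost the same exponent of size as the optimal tree, which has
$2^{O(h)}$ nodes. The bound does not come from the length of the output. It
holds for unrestricted branching programs that compute a total Boolean
function, the disjunction of the left-hand sides. With other parameters,
graphs of quasi-polynomial size need depth $h^{\Omega(\log h)}$ (Theorem
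\ref{T2}). No complexity assumptions are used.

If the value of each attribute is paid for only once, the answer is positive
(Theorem \ref{T3}). A randomized polynomial time algorithm constructs a graph
that represents an entire decision tree of depth
$O(d\,(h\log L)^{1+\varepsilon})$.

The rules in our lower bound describe binary trees of matching pairs, as in
Wagner's generalized birthday algorithm \cite{Wagner02} and the proof of work
based on it \cite{BiryukovK16}. The estimate for one level is a birthday
bound of the kind used in \cite{ChakrabartiC17,Dinur20}. The union bound over
nodes comes from \cite{BorodinC82}, and splitting a computation level by
level is a pebbling argument \cite{LengauerT82}. To combine these ideas, we
define matching by a graph of large girth. This keeps the tree shallow on
\emph{all} tuples, while either member of a pair says nothing about where to
look next. The upper bound uses samples of growing size, in the spirit of
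Clarkson \cite{Clarkson95}, arranged so that all rounds together need only
logarithmic memory.

The rest of the paper is organized as follows. Section \ref{S2} fixes the
terminology, and Section \ref{S3} collects the tools. The lower bounds are
proved in Section \ref{S4} and the upper bound in Section \ref{S5}. Section
\ref{S6} summarizes the results and lists open questions.

\section{Main Definitions and Notation\label{S2}}

The notation for rule systems follows \cite{Kerven24}. We write
$[m]=\{1,\ldots,m\}$, and $\log$ denotes the logarithm to base $2$.

\subsection{Decision Rule Systems\label{S2.1}}

A \emph{decision rule} $r$ has the form displayed in Section \ref{S1}, with
pairwise different attributes and nonnegative integers
$\delta_1,\ldots,\delta_m,\sigma$. The set of its attributes is $A(r)$, the
set of equations in its left-hand side is $K(r)$, and its \emph{length} is
$|A(r)|$. A \emph{decision rule system} $S$ is a finite nonempty set of
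rules. Put
\begin{equation*}
A(S)=\bigcup_{r\in S}A(r),\quad n(S)=|A(S)|,\quad
d(S)=\max_{r\in S}|A(r)|,\quad L(S)=\sum_{r\in S}(|A(r)|+1).
\end{equation*}
We call $L(S)$ the \emph{size} of $S$, and always assume that $n(S)>0$.

For $a\in A(S)$, let $V_S(a)$ be the set of values of $a$ that occur in $S$,
and let $k(S)=\max_a|V_S(a)|$. Put $EV_S(a)=V_S(a)\cup\{\ast\}$, where $\ast$
stands for any number outside $V_S(a)$, and let $EV(S)$ be the product of
these sets. Every assignment of numbers to the attributes is thus represented
by a tuple from $EV(S)$. The system $S$ is \emph{binary} if
$V_S(a)\subseteq\{0,1\}$ for all $a$.

A rule $r$ is \emph{realizable} for $\bar\delta\in EV(S)$ if $\bar\delta$
satisfies $K(r)$. The problem $EAR(S)$ (Extended All Rules) asks for the set
of rules realizable for a given tuple.

A system of equations is \emph{consistent} if it gives no attribute two
different values. A rule $r$ is \emph{open} for a consistent system $\alpha$
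if $K(r)\cup\alpha$ is consistent and $K(r)\not\subseteq\alpha$. When a tuple
is fixed and $Y\subseteq A(S)$, a rule is \emph{$Y$-open} if it is open for
the system that lists the values of the attributes from $Y$. If a rule is not
$Y$-open, then these values determine whether it is realizable, and it is not
$Y'$-open for any $Y'\supseteq Y$.

\subsection{Decision Trees and Acyclic Decision Graphs\label{S2.2}}

We use one definition that allows the answer to be stored at the end of a
path or written along it. An \emph{acyclic decision graph} $G$ over $S$ is a
finite directed acyclic graph with a root and three kinds of nodes:

\begin{itemize}
\item A \emph{working} node is labeled with an attribute $a\in A(S)$ and has
one leaving edge for each element of $EV_S(a)$.

\item A \emph{writing} node is labeled with a rule from $S$ and has one
leaving edge.

\item A \emph{terminal} node is labeled with a subset of $S$ and has no
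leaving edges.
\end{itemize}

A tuple $\bar\delta\in EV(S)$ determines a \emph{computation path} from the
root to a terminal node. The result $G(\bar\delta)$ is the set of rules that
appear in the writing nodes and the terminal node of this path. The graph
\emph{solves} $EAR(S)$ if $G(\bar\delta)$ is always the set of rules
realizable for $\bar\delta$.

For lower bounds, a weaker requirement is enough. If $S$ is binary, we call
$G$ a \emph{detector} for $S$ if, on every assignment of zeros and ones, its
result is nonempty exactly when some rule is realizable. A graph that solves
$EAR(S)$ is a detector. Any Boolean branching program for the disjunction of
the left-hand sides can also be regarded as one.

Let $N(G)$ be the number of nodes of $G$. The \emph{depth} $h(G)$ is the
maximum number of working nodes in a computation path. Taking the maximum
over all directed paths could only increase this value. The \emph{reduced
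depth} $h^{\ast}(G)$ is the maximum number of different attributes in a
computation path.

A \emph{decision tree} is an acyclic decision graph that is a tree and has no
writing nodes. The minimum depth of a decision tree solving $EAR(S)$ is
denoted by $h_{EAR}(S)$. Suppose that $G$ solves $EAR(S)$. Unfold $G$ into a
tree, bypass repeated queries, and move the written rules to the terminal
nodes. This gives a decision tree of depth $h^{\ast}(G)$ that solves
$EAR(S)$, the tree \emph{represented} by $G$.

Checking the rules one after another solves $EAR(S)$ with $L(S)+1$ nodes. An
optimal tree without repeated queries has at most $(k(S)+1)^{h_{EAR}(S)+1}$
nodes.

\section{Auxiliary Statements\label{S3}}

We need three known facts and one observation about open rules.

\begin{lemma}
\label{L1} (\cite{Kerven23}; Lemma 3 in \cite{Kerven24}) For every decision
rule system $S$, $d(S)\le h_{EAR}(S)$.
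\end{lemma}

\begin{lemma}
\label{L2} Let $q\ge2$ be a power of two, $g$ be a positive integer, and
$w=(2g+1)\log q$. There is a bipartite graph $\Phi$, whose left and right
parts are copies of $\{0,1\}^{w}$ and whose edges have colors from $[q]$,
such that

(a) the edges of each color form a perfect matching;

(b) any $v$ vertices span at most $2v^{1+1/g}$ edges.
\end{lemma}

\begin{proof}
For every prime power $q$ and odd $\kappa\ge3$, Lazebnik and Ustimenko
\cite{LazebnikU95} constructed a $q$-regular bipartite graph with
$2q^{\kappa}$ vertices and girth at least $\kappa+5$. Take $\kappa=2g+1$.
Each part has $2^{w}$ vertices, and by K\"onig's theorem the edges split into
$q$ perfect matchings. This gives (a).

Suppose that $v$ vertices span more than $v(v^{1/g}+1)$ edges. Repeatedly
delete a vertex of degree at most $v^{1/g}+1$. A nonempty subgraph remains in
which all degrees exceed $v^{1/g}+1$. From any of its vertices there are more
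than $v$ non-backtracking walks of length $g$. Their ends are pairwise
different because the girth exceeds $2g$. This contradiction proves (b).
\end{proof}

\begin{lemma}
\label{L3} (a) Suppose that in a sequence of at most $M$ trials each trial
succeeds with probability at most $p$, whatever the preceding history. Then,
for a positive integer $l$, there are at least $l$ successes with probability
at most $\binom{M}{l}p^{l}\le(eMp/l)^{l}$.

(b) Let $X$ be a binomial random variable with mean $\mu$. Then
$\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge B]\le2^{-B}$ for $B\ge6\mu$.
\end{lemma}

Part (a) is the union bound over sets of $l$ trials. Part (b) is contained in
Theorems 4.4 and 4.5 of \cite{MitzenmacherU05}.

\begin{lemma}
\label{L4} For every tuple from $EV(S)$, there is a set $Z\subseteq A(S)$
with $|Z|\le h_{EAR}(S)$ such that, for any $Y\subseteq A(S)$, each $Y$-open
rule has an attribute in $Z\setminus Y$.
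\end{lemma}

\begin{proof}
Let $Z$ be the set of attributes queried on this tuple by an optimal tree. No
rule is $Z$-open: otherwise, by changing values outside $Z$, we could make it
either realizable or not without changing the path.

Let $r$ be $Y$-open. If $r$ has a false equation with an attribute from $Z$,
then this attribute is not in $Y$. Otherwise $A(r)\subseteq Z$, and we use
the fact that $A(r)\not\subseteq Y$.
\end{proof}

\section{Lower Bounds\label{S4}}

In this section, $b\ge2$ and $s$ are powers of two, and $t$ and $g$ are
integers with $1\le t<s$ and $g\ge t$. Put
\begin{equation*}
m=2^{10}b^{2}s,\qquad q=32b^{t}m,\qquad w=(2g+1)\log q,\qquad T=4sb^{t},
\end{equation*}
and let $\Phi$ be the graph from Lemma \ref{L2}. We construct a binary system
$S(b,s,t,g)$ and show that its detectors with at most $2^{s}$ nodes have
depth at least $T$.

\subsection{Rule Systems $S(b,s,t,g)$\label{S4.1}}

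The attributes are divided into \emph{cells}, which lie on \emph{levels}
$0,\ldots,t$. Level $0$ consists of the cells $(0,x)$ with $x\in[m]$. Each
level $i\ge1$ consists of the cells $(i,x)$ with $x\in[q]$. We call $x$ the
\emph{address} of the cell. For $i<t$, the cell $(i,x)$ has $2w$ attributes,
which form a \emph{left word} $U_{i,x}$ and a \emph{right word} $U'_{i,x}$ of
length $w$ each. The cell $(t,x)$ has a single attribute $z_x$. For
$u\in\{0,1\}^{w}$, the expression $U_{i,x}=u$ abbreviates $w$ equations.

We define the \emph{derivations} of a cell by induction on its level. The
only derivation of a cell of level $0$ is the empty system. For $i\ge1$, a
derivation of $(i,x)$ is any consistent system of the form
\begin{equation*}
\alpha\cup\alpha'\cup\{U_{i-1,y}=u,\ U'_{i-1,y'}=u'\}.
\end{equation*}
Here $\alpha$ and $\alpha'$ are derivations of the cells $(i-1,y)$ and
$(i-1,y')$, which may coincide, and $(u,u')$ is an edge of $\Phi$ of color
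$x$ with left end $u$.

For each $x\in[q]$ and each derivation $\alpha$ of $(t,x)$, the system
$S(b,s,t,g)$ contains the rule $r$ with $K(r)=\alpha\cup\{z_x=1\}$ and
decision $1$. It has no other rules.

A cell is \emph{active} for a tuple if the tuple satisfies one of its
derivations. All cells of level $0$ are active. For $i\ge1$, the cell $(i,x)$
is active exactly when an edge of color $x$ joins the left word of an active
cell of level $i-1$ to the right word of an active cell of level $i-1$.

\begin{lemma}
\label{L5} The system $S=S(b,s,t,g)$ satisfies
\begin{gather*}
q\le n(S)\le2w(t+1)q,\qquad d(S)\le2^{t+1}w,\qquad \log L(S)\le2^{t+2}w,\\
h_{EAR}(S)\le2w(t+1)(8^{t}m)^{1+2t/g}.
\end{gather*}
\end{lemma}

\begin{proof}
The choice $y=y'$, $\alpha=\alpha'$ always gives a consistent system. Hence
every cell has a derivation and all listed attributes occur in $S$. This
gives the bounds on $n(S)$.

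By induction, a cell of level $i$ has at most $(q^{2}2^{w})^{2^{i}-1}$
derivations, each with at most $2w(2^{i}-1)$ equations. Therefore
$d(S)\le2^{t+1}w$. Since $q^{2}\le2^{w}$, we also have $\log|S|\le2^{t+1}w$.
The bound on $L(S)\le(d(S)+1)|S|$ follows.

Consider the tree that, for $i=0,\ldots,t$ in turn, queries all attributes of
the active cells of level $i$. These cells are known once level $i-1$ has
been processed. By induction, a derivation satisfied by a tuple mentions only
active cells. The answers therefore determine all realizable rules.

Let $m_i$ be the maximum number of active cells of level $i$ over all tuples,
so $m_0=m$. The words without $\ast$ in the active cells of level $i-1$ form
a set of at most $2m_{i-1}$ vertices of $\Phi$. By Lemma \ref{L2}(b),
$m_i\le2(2m_{i-1})^{1+1/g}\le8m_{i-1}^{1+1/g}$. By induction,
$\log m_i\le(1+1/g)^{i}(\log m+3i)$. Since $t\le g$, we have
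$(1+1/g)^{t}\le1+2t/g$, and hence $m_i\le(8^{t}m)^{1+2t/g}$. There are $t+1$
levels, and a cell has at most $2w$ attributes.
\end{proof}

\subsection{Hard Tuples\label{S4.2}}

The tree just described remembers all words of a level and so sees all edges
between them. We now define tuples on which a small graph finds these edges
only by returning to the level many times.

For each $i\in[t]$, choose a random \emph{link}, independently of the other
links. It consists of

\begin{itemize}
\item an injection $\varphi_i:[m]\to[q]$ and two permutations $\pi_i,\rho_i$
of $[m]$, all uniform and independent;

\item for each $j\in[m]$, a uniformly chosen edge $(u_{i,j},u'_{i,j})$ of
color $\varphi_i(j)$; given the three maps, these choices are independent.
\end{itemize}

Let $\varphi_0$ be the identity map of $[m]$. We call $(i,\varphi_i(j))$ the
\emph{planted cell} of level $i$ with \emph{index} $j$. The links define a
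\emph{hard tuple} as follows. For $i\in[t]$, the planted cell of level $i-1$
with index $j$ has the left word $u_{i,\pi_i(j)}$ and the right word
$u'_{i,\rho_i(j)}$. All other attributes, including all $z_x$, are equal to
$0$.

A path \emph{reads} a cell if it queries at least one attribute of that cell.

\begin{lemma}
\label{L6} On every hard tuple, the computation path of a detector for
$S=S(b,s,t,g)$ reads all $m$ planted cells of level $t$. In particular,
$h_{EAR}(S)\ge m$.
\end{lemma}

\begin{proof}
The words $u_{i,j}$ and $u'_{i,j}$ occur as a left and a right word in
planted cells of level $i-1$. By induction, all planted cells are active. No
rule is realizable, since all $z_x$ are $0$. If $(t,x)$ is planted, then
changing $z_x$ to $1$ makes a rule realizable. The result must change, so the
path queries $z_x$.
\end{proof}

A \emph{strategy} is a deterministic procedure that adaptively reads at most
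$T$ cells and learns the whole content of each. It is \emph{lucky at level}
$i\in[t]$ if some initial part of its run reads at least $4s$ different
planted cells of level $i$ and at most $4sb$ different planted cells of level
$i-1$.

\begin{lemma}
\label{L7} For every strategy and every $i\in[t]$, the probability over the
links that the strategy is lucky at level $i$ is at most $2\cdot4^{-s}$.
\end{lemma}

\begin{proof}
Fix all links except the $i$th, and omit the subscript $i$ from its
components. This fixes all levels other than $i-1$ and $i$. It also fixes the
addresses of the planted cells of level $i-1$ and, for each $j$, the content
of the planted cell of level $i$ with index $j$. Put $P=4sb$.

\emph{A game.} Consider a player who learns about $(\pi,\rho,\varphi)$
through questions of two kinds.

\begin{itemize}
\item A \emph{lower} question $y\in[m]$ is answered by $\pi(y)$ and
$\rho(y)$. An index $j$ becomes \emph{matched} when it has appeared in these
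answers both as a value of $\pi$ and as a value of $\rho$. At that moment
$\varphi(j)$ is also announced.

\item An \emph{upper} question $x\in[q]$ is answered by the index $j$ with
$\varphi(j)=x$, or by the statement that there is none.
\end{itemize}

An index is \emph{disclosed} if it is matched or has been the answer to an
upper question.

The player can simulate the strategy. To read a cell of level $i$, it asks
the upper question, whose answer determines the content. To read the planted
cell of level $i-1$ with index $y$, it asks the lower question $y$, and must
then supply the words $u_{\pi(y)}$ and $u'_{\rho(y)}$. It supplies them in
this order, as follows. The first end of the $j$th edge that is needed is
chosen uniformly from $\{0,1\}^{w}$ using private randomness. When the second
end is needed, $j$ is matched. Its color $\varphi(j)$ is then known and
determines the second end. All other cells are known without questions, and
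no question is asked twice.

For fixed $(\pi,\rho,\varphi)$, the edges are independent, and either end of
each edge is uniform by Lemma \ref{L2}(a). Hence the simulation reproduces
the joint distribution of $(\pi,\rho,\varphi)$ and the run of the strategy.
Stop the game if a $(P+1)$th lower question is about to be asked. If the
strategy is lucky, then at least $4s$ indices are disclosed in the game. We
bound the probability of this event for each value of the private randomness.

\emph{Disclosed indices.} Any history of the game is the intersection of a
condition on $\pi$, a condition on $\rho$, and a condition on $\varphi$.
Given the history, the three maps are therefore independent, and each is
uniform among the maps that agree with the answers.

Call a lower question successful if it makes some index matched. It can make
at most two indices matched. For the question $y$ to succeed, $\pi(y)$ must
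be an earlier value of $\rho$, or $\rho(y)$ must be an earlier value of $\pi$
or equal $\pi(y)$. Given the history, this has probability at most
$2P/(m-P)\le4P/m$. By Lemma \ref{L3}(a), there are at least $s$ successful
lower questions with probability at most
\begin{equation*}
\left(\frac{4eP^{2}}{ms}\right)^{s}=\left(\frac{e}{16}\right)^{s}\le4^{-s}.
\end{equation*}

Call an upper question successful if its answer is an index not disclosed
before. Given the history, $\varphi$ is a uniform injection from the
undisclosed indices to the addresses that have been neither asked nor
announced. There are at least $q-T-m\ge q/2$ such addresses. So the question
succeeds with probability at most $2m/q$. There are at least $2s$ successful
upper questions with probability at most
\begin{equation*}
\left(\frac{eTm}{sq}\right)^{2s}=\left(\frac{e}{8}\right)^{2s}\le4^{-s}.
\end{equation*}

If neither event occurs, then fewer than $2s+2s=4s$ indices are disclosed.
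\end{proof}

\subsection{Number of Nodes Versus Depth\label{S4.3}}

\begin{lemma}
\label{L8} If $G$ is a detector for $S(b,s,t,g)$ and $N(G)\le2^{s}$, then
$h(G)\ge T=4sb^{t}$.
\end{lemma}

\begin{proof}
Assume that $h(G)<T$. Each node of $G$ defines a strategy: start at this node
and follow $G$ through at most $T$ working nodes, reading the cell of each
queried attribute. By Lemma \ref{L7}, the probability that one of these
strategies is lucky at some level is at most $2^{s}t\cdot2\cdot4^{-s}<1$,
since $t<s$. Fix links for which this does not happen, and let $\xi$ be the
computation path of the corresponding hard tuple.

Call a segment of $\xi$ \emph{$i$-rich} if it reads at least $4s$ different
planted cells of level $i$. Consider an $i$-rich segment with $i\ge1$. It is
an initial part of the run of the strategy defined by its first node. This
strategy is not lucky, so the segment reads more than $4sb$ different planted
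cells of level $i-1$. Cut the segment at the moments when the number of such
cells reaches $4s,8s,\ldots,4sb$. This gives $b$ disjoint $(i-1)$-rich
segments.

By Lemma \ref{L6}, the whole path $\xi$ is $t$-rich. It therefore contains
$b^{t}$ disjoint $0$-rich segments. Each of them has at least $4s$ working
nodes, which contradicts $h(G)<T$.
\end{proof}

\begin{theorem}
\label{T1} For every $\varepsilon\in(0,1)$, there are a constant $c$ and
binary decision rule systems $S$ with arbitrarily large $n=n(S)$ such that
\begin{equation*}
L(S)\le n^{c},\qquad d(S)\le c\log n,\qquad
n^{\varepsilon/5}\le h_{EAR}(S)\le n^{\varepsilon},
\end{equation*}
and every detector $G$ for $S$, in particular every acyclic decision graph
solving $EAR(S)$, satisfies
\begin{equation*}
h(G)\ge n^{1-\varepsilon}\qquad\text{or}\qquad
N(G)>2^{h_{EAR}(S)^{1-\varepsilon}}.
\end{equation*}
\end{theorem}

\begin{proof}
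Put $p=\lceil4/\varepsilon\rceil$, $t=p^{2}$, and $g=2t(p+2)$. Let $b$ be a
sufficiently large power of two, $s=b^{p}$, $S=S(b,s,t,g)$, and
$h=h_{EAR}(S)$. With constants depending only on $\varepsilon$, we have
$m=\Theta(b^{p+2})$, $q=\Theta(b^{t+p+2})$, and $w=\Theta(\log b)$. Lemmas
\ref{L5} and \ref{L6} give the bounds on $L(S)$ and $d(S)$, and also
\begin{equation*}
b^{t+p+2}\le n\le b^{t+p+3},\qquad b^{p+2}\le h\le b^{p+4}.
\end{equation*}
Since $\varepsilon t\ge4p\ge p+4$, we have $h\le n^{\varepsilon}$. Since
$p(p+2)\ge t+p+3$ and $p\le5/\varepsilon$, we have
$h\ge n^{1/p}\ge n^{\varepsilon/5}$.

Let $N(G)\le2^{h^{1-\varepsilon}}$. From $(p+4)(1-\varepsilon)\le p$ we get
$h^{1-\varepsilon}\le s$. Lemma \ref{L8} then gives $h(G)\ge b^{t+p}$. This
is at least $n^{1-\varepsilon}$, because $\varepsilon t\ge3$.
\end{proof}

Theorem \ref{T1} rules out each fixed polynomial in $h_{EAR}(S)$ by a
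separate family of systems. If the number of levels grows, one family rules
out all polynomials.

\begin{theorem}
\label{T2} For every positive integer $c$, there are $\gamma>0$ and binary
decision rule systems $S$ with arbitrarily large $h=h_{EAR}(S)$ such that
every detector $G$ for $S$ with $N(G)\le2^{(\log L(S))^{c}}$ satisfies
$h(G)\ge h^{\gamma\log h}$.
\end{theorem}

\begin{proof}
For large $t$, take $b=2^{t}$, $s=2^{2ct}$, and $g=t$. Then $\log m=O(t)$,
$\log q=O(t^{2})$, and $w=O(t^{3})$. By Lemmas \ref{L5} and \ref{L6},
$2^{t}\le h\le2^{O(t)}$ and $\log L(S)=O(t^{3}2^{t})$. Hence
$(\log L(S))^{c}\le s$, and Lemma \ref{L8} gives $h(G)\ge b^{t}=2^{t^{2}}$.
It remains to note that $t=\Omega(\log h)$.
\end{proof}

\section{Algorithms\label{S5}}

We now turn to the reduced depth. We describe a program that solves $EAR(S)$
with logarithmic memory and queries few different attributes. Its
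configurations will be the nodes of the required graph.

Fix a rational $\varepsilon\in(0,1]$ and a system $S$. Write $L=L(S)$,
$d=d(S)$, $h=h_{EAR}(S)$, and $\lambda=\lceil\log(2L+1)\rceil$. Since $h$ is
not known, the program tries the guesses $H=d,2d,4d,\ldots$ that are less
than $2L$. By Lemma \ref{L1} and the inequality $h\le L$, one of them
satisfies $h\le H<2h$.

\subsection{Auxiliary Algorithm $\mathcal{A}_{H}$\label{S5.1}}

For a guess $H$, put
\begin{equation*}
R=\lceil(H\lambda)^{\varepsilon}\rceil,\qquad B=2^{14}(H\lambda)^{3},\qquad
t=\lceil\log_{R}(B|S|)\rceil,\qquad M=12tRHd.
\end{equation*}
Then $2\le R\le H\lambda$. Since $H$, $\lambda$, and $|S|$ are less than
$2^{\lambda}$,
\begin{equation}
t\le\log R^{t}\le\log(RB|S|)\le14+9\lambda\le23\lambda. \label{E1}
\end{equation}

Let $\Lambda_H$ be a list of $R^{t}$ \emph{entries}, each a rule chosen from
$S$ uniformly and independently. For $0\le i\le t$, divide the list into
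\emph{blocks of level} $i$, each consisting of $R^{i}$ consecutive entries. A
block of level $i\ge1$ consists of $R$ blocks of level $i-1$, its
\emph{children}. Let $F_i$ be the first block of level $i$.

For a consistent system $\alpha$, let $\mu_i(\alpha)$ be $R^{i}$ times the
fraction of rules from $S$ that are open for $\alpha$. The list is
\emph{good} if the following holds for every $i\in[t]$ and every consistent
system $\alpha$ of at most $M$ equations $a=\delta$ with $a\in A(S)$ and
$\delta\in EV_S(a)$:

\begin{itemize}
\item[(G1)] If $\mu_i(\alpha)\ge B/6$, then more than $B/12$ entries of $F_i$
are open for $\alpha$.

\item[(G2)] If $\mu_i(\alpha)<B/6$, then at most $B$ entries of each block of
level $i$ are open for $\alpha$.
\end{itemize}

\begin{lemma}
\label{L9} The list $\Lambda_H$ is good with probability at least $1-1/L$.
\end{lemma}

\begin{proof}
The number of entries open for $\alpha$ in a block of level $i$ is binomial
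with mean $\mu_i(\alpha)$. By Lemma \ref{L3}(b), a given system and a given
block violate (G1) or (G2) with probability at most
$e^{-B/48}\le2^{-341(H\lambda)^{3}}$.

There are at most $2L$ equations, and hence at most
$(2L+1)^{M}\le2^{\lambda M}$ systems. By (\ref{E1}) and the inequality
$d\le H$, we have $\lambda M\le276(H\lambda)^{3}$. There are at most
$R^{t}\le2^{23\lambda}$ blocks of positive level. The probability of some
violation is therefore at most $2^{-42(H\lambda)^{3}}\le1/L$.
\end{proof}

Fix the list and a tuple from $EV(S)$. We define sets of attributes
$Y_0\subseteq\cdots\subseteq Y_t$ and, for each block $Q$, a sequence $W(Q)$
of exactly $B$ entries. Shorter sequences are padded with \emph{blank}
entries, which have no equations and are never open.

Let $Y_0=\emptyset$. For a block $Q$ of level $0$, let $W(Q)$ consist of its
only entry and the padding. For $i=1,\ldots,t$, proceed as follows.

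\begin{itemize}
\item For each block $Q$ of level $i$, let $C(Q)$ be the concatenation of the
sequences $W(Q')$ over the children $Q'$ of $Q$.

\item Obtain $Y_i$ by adding to $Y_{i-1}$ all attributes that occur in more
than $B/(12H)$ entries of $C(F_i)$.

\item For each block $Q$ of level $i$, let $W(Q)$ consist of the first $B$ of
the $Y_i$-open entries of $C(Q)$. If there are fewer, take all of them and
pad.
\end{itemize}

\begin{lemma}
\label{L10} For every list and every tuple, $|Y_t|\le M$. If $H\ge h$ and the
list is good, then, for every tuple, no rule from $S$ is $Y_t$-open.
\end{lemma}

\begin{proof}
The sequence $C(F_i)$ has $RB$ entries, each with at most $d$ attributes.
Hence each step adds at most $12RHd$ attributes, and $|Y_t|\le M$.

Let $H\ge h$ and let the list be good. We show by induction on $i$ that, for
each block $Q$ of level $i$, the sequence $W(Q)$ contains all $Y_i$-open
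entries of $Q$. This is clear for $i=0$.

Let $i\ge1$. A $Y_i$-open entry is also $Y_{i-1}$-open, so $C(Q)$ contains
all $Y_i$-open entries of $Q$. Take the set $Z$ from Lemma \ref{L4}. Each
$Y_i$-open entry of $F_i$ lies in $C(F_i)$ and has an attribute in
$Z\setminus Y_i$. Each such attribute occurs in at most $B/(12H)$ entries of
$C(F_i)$. So $F_i$ has at most $hB/(12H)\le B/12$ entries that are
$Y_i$-open. Let $\alpha_i$ list the values of the attributes from $Y_i$. By
(G1), $\mu_i(\alpha_i)<B/6$. By (G2), no block of level $i$ has more than $B$
entries that are $Y_i$-open, so none of them is lost in forming $W(Q)$. This
completes the induction.

We have also obtained $\mu_t(\alpha_t)<B/6$. A single $Y_t$-open rule would
give $\mu_t(\alpha_t)\ge R^{t}/|S|\ge B$.
\end{proof}

The sets $Y_i$ are too large to store, and even one attribute name per level
would take too much memory. The algorithm therefore recomputes the names one
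bit at a time.

Give the attributes different nonzero names of $\lambda$ bits. Regard an
entry as $d$ \emph{slots}, each of which holds an equation or is empty. The
name of a slot is the name of its attribute, or zero if it is empty. The
procedure $\mathrm{Ask}(Q,p,l,e)$ concerns the $l$th slot of the $p$th entry
of $W(Q)$. For $1\le e\le\lambda$, it returns the $e$th bit of the name. For
$e=0$, it returns the truth value of the equation, or $0$ if the slot is
empty.

\medskip\noindent\emph{Procedure} $\mathrm{Ask}(Q,p,l,e)$\medskip

\noindent If $Q$ has level $0$, read the answer from $\Lambda_H$, querying
the attribute if $e=0$ and the slot is nonempty.

If $Q$ has level $i\ge1$, go through the entries of $C(Q)$, accessing them by
calls to the children of $Q$. Test whether the current entry is $Y_i$-open by
doing the following for each of its nonempty slots.

\begin{enumerate}
\item For each $j\in[i]$, count the entries of $C(F_j)$ that have a slot with
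the same name. Compare names bit by bit, using calls to the children of $Q$
and of $F_j$. The counts show whether the attribute belongs to $Y_i$.

\item If it does, obtain the truth value of the equation by a call with
$e=0$.
\end{enumerate}

\noindent The entry is $Y_i$-open exactly when all equations checked in step
2 are true and some attribute of the entry lies outside $Y_i$. On reaching
the $p$th $Y_i$-open entry, pass the request $(l,e)$ about it to the
corresponding child and return the answer. If there is no such entry, return
$0$.

\medskip\noindent\emph{Algorithm} $\mathcal{A}_{H}$\medskip

\noindent Given a rule $r\in S$, apply steps 1 and 2 with $i=t$ to its
nonempty slots. The names in $r$ are read directly from $S$, and in step 2
the attribute is queried directly. If a false equation is found, report that
$r$ is not realizable. Otherwise, report that $r$ is realizable if
$A(r)\subseteq Y_t$, and that $r$ is open if not.\medskip

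\begin{lemma}
\label{L11} The reports of $\mathcal{A}_H$ are correct, where ``open'' means
$Y_t$-open, and $\mathcal{A}_H$ queries only attributes from $Y_t$. With
read-only access to $S$ and $\Lambda_H$, it halts and uses
$O(\lambda/\varepsilon)$ bits of memory. The last statement holds even if
repeated queries receive contradictory answers.
\end{lemma}

\begin{proof}
A call of level $i$ makes only calls of smaller levels. By induction on the
level, Ask returns the stated values, so the reports are correct. A request
with $e=0$ originates only in step 2, for an attribute from some
$Y_i\subseteq Y_t$, and still concerns the same equation when it is passed
down. Hence only attributes from $Y_t$ are queried.

Whatever the answers, all loops have bounded ranges and at most $t$ calls are
active at any time. Apart from its block, a call stores a constant number of
counters and flags. They are bounded by $\max\{RB,d,\lambda,t\}\le B^{2}$.

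The block is stored in relative form. It is a child either of the caller's
block or of some $F_j$. The call records its level, which of the two cases
holds, and the number of the child. This takes $O(\log B)$ bits. The position
of a block in $\Lambda_H$ is needed only at level $0$. There it is recovered
by one pass through the stack, using $O(\lambda)$ additional bits by
(\ref{E1}).

The total memory is $O(t\log B+\lambda)$. We have
$\log B=O(\log(H\lambda))=O(\varepsilon^{-1}\log R)$, and
$t\log R\le23\lambda$ by (\ref{E1}). So the total is
$O(\lambda/\varepsilon)$.
\end{proof}

\subsection{Algorithm $\mathcal{A}^{graph}$\label{S5.2}}

\noindent\emph{Algorithm} $\mathcal{A}^{graph}$\medskip

\noindent\emph{First stage}. Number the attributes, values, and rules of $S$
by $O(\lambda)$-bit integers, and choose a list $\Lambda_H$ for each guess
$H$. The lists determine the following deterministic program $\Pi$.

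For each rule $r\in S$, the program runs $\mathcal{A}_H$ on $r$ for
$H=d,2d,4d,\ldots$ until the report is other than ``open''. If the guesses
are exhausted, it queries all attributes of $r$. It writes $r$ if $r$ is
realizable, and then passes to the next rule.

\emph{Second stage}. Construct the graph $G$ whose nodes are the
configurations in which $\Pi$ queries an attribute, writes a rule, or halts,
and which are reachable under some sequence of answers. These are the
working, writing, and terminal nodes, respectively. Terminal nodes are
labeled with the empty set. The root is the first such configuration. Edges
lead to the next such configuration, with one edge for each possible answer
at a working node.\medskip

\begin{theorem}
\label{T3} For each fixed rational $\varepsilon\in(0,1]$, the algorithm
$\mathcal{A}^{graph}$ runs in polynomial time. For every decision rule system
$S$, it outputs an acyclic decision graph $G$ that solves $EAR(S)$ and has
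$L(S)^{O(1/\varepsilon)}$ nodes. With probability at least $1-1/L(S)$, the
decision tree represented by $G$ has depth
\begin{equation*}
h^{\ast}(G)=O\left(d(S)\,\bigl(h_{EAR}(S)\log L(S)\bigr)^{1+\varepsilon}\right).
\end{equation*}
\end{theorem}

\begin{proof}
By Lemma \ref{L11}, for every choice of the lists, $\Pi$ writes exactly the
realizable rules and has $2^{O(\lambda/\varepsilon)}=L^{O(1/\varepsilon)}$
configurations. It halts for every sequence of answers, so there is no cycle
among the reachable configurations. Thus $G$ is acyclic and solves $EAR(S)$.
The lists have polynomial length by (\ref{E1}), and $G$ is found in
polynomial time by a search through the reachable configurations.

Let $H_0$ be the guess with $h\le H_0<2h$. By Lemma \ref{L9}, the list
$\Lambda_{H_0}$ is good with probability at least $1-1/L$. Suppose that it
is. By Lemma \ref{L10}, the algorithm $\mathcal{A}_{H_0}$ never reports
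``open'', whatever the tuple. So $\Pi$ uses only guesses $H\le H_0$.

For a fixed tuple and guess, the set $Y_t$ does not depend on the rule being
processed. By Lemmas \ref{L10} and \ref{L11}, all runs of $\mathcal{A}_H$ on
this tuple together query at most $12tRHd=O(d(H\lambda)^{1+\varepsilon})$
different attributes. Summing over $H=d,2d,\ldots,H_0$ gives
$O(d(h\lambda)^{1+\varepsilon})$.
\end{proof}

In the parameters of \cite{Kerven24}, the bound for the entire stored tree is
close to the bound obtained there for generating a single path.

\begin{corollary}
\label{C1} For each fixed rational $\varepsilon\in(0,1]$, a randomized
polynomial time algorithm constructs an acyclic decision graph $G$ solving
$EAR(S)$ such that, with probability at least $1/2$,
\begin{equation*}
h^{\ast}(G)=O\left(h_{EAR}(S)^{3+2\varepsilon}\ln^{1+\varepsilon}(k(S)+1)\right).
\end{equation*}
\end{corollary}

\begin{proof}
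Let $S'$ contain one rule for each different set $K(r)$, $r\in S$. Then
$h_{EAR}(S')=h$. We argue as in Lemma 4 of \cite{Kerven24}. To each
$r\in S'$, assign the tuple that satisfies $K(r)$ and has $\ast$ elsewhere.
The rule $r$ is the unique longest rule of $S'$ realizable for this tuple, so
these tuples reach different terminal nodes of an optimal tree. Hence
$|S'|\le(k(S)+1)^{h}$, and $\log L(S')=O(h\ln(k(S)+1))$ by Lemma \ref{L1}.
Apply Theorem \ref{T3} to $S'$ and use $d\le h$. Finally, replace each
writing node labeled with $r$ by a chain that writes all rules $r'\in S$ with
$K(r')=K(r)$.
\end{proof}

\section{Conclusions\label{S6}}

We have determined whether an acyclic decision graph can have polynomial size
and, at the same time, depth polynomial in the minimum depth of a decision
tree and the logarithm of the size of the rule system. If every query is
counted, it cannot: for some systems, any graph much smaller than the tree
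makes almost as many queries as there are attributes. If repeated queries are
free, it can, and such a graph is found in randomized polynomial time.

Several quantitative questions remain. We do not know whether graphs of
polynomial size can require depth much larger than the bound
$h^{\Omega(\log h)}$ of Theorem \ref{T2} when they only have to detect a
realizable rule. The exponent $c$ in Theorem \ref{T1} grows quickly as
$\varepsilon$ decreases, and it would be interesting to make it an absolute
constant. It is also open whether the construction of Theorem \ref{T3} can be
made deterministic, and whether the factor $d(S)$ in its bound is necessary.

\end{document}
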